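# Efficient Estimation of the Extreme Value Index for Max-Semistable Tails with Unknown Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Pickands estimator with spacing ratio $c$ remains meaningful for a max-semistable tail, provided $\log(1/c)$ is a period of the tail. We determine what it costs not to know the period. The index $\gamma$ may have either sign, location and scale are unknown, and the periodic pattern is arbitrary, so that discrete and singular laws are included. Upper bounds on the period and on $|\gamma|$ are assumed known. A minimum distance estimator based on $k$ excesses has an error of order $k^{-1/2}$ plus the distance from the excess law to the model, uniformly. We compute the semiparametric information bound for perturbations under which the period varies continuously, and a single estimator attains it when the bias is negligible. If $d=\log(1/c)$ is the least period, the bound is at most $(\sinh d/d)^2$ times the optimal variance $V(c,\gamma)$ of the generalized Pickands estimators, and this factor is sharp for $\gamma\le-1/2$. At a generalized Pareto law the same estimator has the classical optimal variance, but no estimator is regular there against all periodic perturbations.

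**AMS Subject Classification:** primary 62G32; secondary 62G05, 62G20

**Keywords:** Pickands estimator; Extreme value index; Max-semistable distribution; Semiparametric efficiency; Minimum distance estimator

## 1 Introduction

The generalized Pickands estimators of Segers (2005) combine logarithms of spacings between quantiles whose tail probabilities have a fixed ratio $c$. For tails in a max-domain of attraction, a fixed ratio brings no gain in variance, and the optimum is reached as $c\uparrow1$. There are tails, however, that reproduce themselves only under the powers of one ratio. Here we estimate the extreme value index of such tails, with the ratio left to the data.

Let $F$ be a distribution function with right endpoint $x_+$, and write $\bar F=1-F$. Suppose that there are $a_j>0$, $b_j\in\mathbb R$ and integers $n_j$ such that

$$F^{n_j}(a_jx+b_j)\to G(x)\ \text{ weakly},\qquad n_{j+1}/n_j\to r\in(1,\infty),\tag{1.1}$$

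with $G$ nondegenerate. Then $G$ is called *max-semistable*. By convergence of types, $Bx=\lim_j(a_{j+1}x+b_{j+1}-b_j)/a_j$ exists and satisfies $G(Bx)=G(x)^{1/r}$. The extreme value index $\gamma$ is defined by writing the slope of $B$ as $r^\gamma$.

Every classical domain of attraction satisfies (1.1), for every $r>1$ and with the usual $\gamma$. So do the geometric and St Petersburg distributions, which lie in no classical domain. For the probabilistic theory see Canto e Castro et al. (2001), Megyesi (2002) and Pancheva (2010). Oscillating tails also arise from self-similar measures, where they disturb generalized Pareto fits (del Amo et al., 2024).

For classical tails, Segers (2005, Theorem 4.1) showed that the smallest asymptotic variance at ratio $c$ is

$$V(c,\gamma)=\frac{\gamma^2(1-c^{1+\gamma})^2}{c(1-c^\gamma)^2}\quad(\gamma>-1/2),\qquad V(c,\gamma)=\gamma^2\quad(\gamma<-1/2).$$

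We extend this by continuity to $\gamma=0$ and $\gamma=-1/2$. Its limit as $c\uparrow1$ is $V(\gamma)=\max\{(1+\gamma)^2,\gamma^2\}$. For $\gamma>-1/2$ this is the variance of the maximum likelihood estimator in the generalized Pareto distribution (GPD) model (Smith, 1987); see also Drees (1998).

The closest work on (1.1) is that of Canto e Castro and Dias (2009, 2011). They estimate $r$ and $\gamma$ from ratios of spacings in the manner of Pickands (1975), and derive asymptotic distributions for these statistics. We know of no uniform rate and no information bound in this setting.

Both are given below, under known upper bounds on the period and on $|\gamma|$. The rate $k^{-1/2}$ holds uniformly and without smoothness, although the period itself becomes unidentifiable near a GPD. The information bound is explicit, and is controlled by $V(c,\gamma)$: for ratio $c=1/2$, no periodic pattern raises it above $1.171\,V(1/2,\gamma)$.

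Several tools are borrowed. The minimum distance argument is of the kind in Donoho and Liu (1988), and the stability lemma behind it is a quantitative, affine relative of the periodicity theorem of Fine and Wilf (1965). The efficient estimator uses sample splitting (Bickel, 1982) and optimized moment conditions (Newey, 1988). Nonsmooth laws are treated through the variational view of Fisher information in Huber (1981).

Section 2 describes the model and the estimators, and Section 3 their large sample behavior. Section 4 treats optimality. The proofs are in Appendices A and B.

## 2 Description of the Estimators

What replaces the GPD when the tail is periodic?

For $\theta=(\gamma,\sigma,d)$ with $\sigma>0$ and $d\ge0$, put

$$q(t)=q_{\gamma,\sigma}(t)=\sigma\frac{e^{\gamma t}-1}{\gamma},\qquad A_\theta x=e^{\gamma d}x+q(d),\qquad \mathcal T_\theta f(x)=e^df(A_\theta x),\quad x\ge0.$$

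Expressions at $\gamma=0$ are read as limits. Note that $A_\theta q(t)=q(t+d)$.

**Definition 2.1** *A law $P$ on $(0,\infty)$ with survival function $S$ belongs to $\mathcal S$ if $\mathcal T_\theta S=S$ for some $\theta$ with $d>0$. We call $\theta$ a symmetry and $d$ a period of $P$. The subclass $\mathcal S(D,\Gamma)$ consists of the laws having a symmetry with $d\le D$ and $|\gamma|\le\Gamma$.*

By Lemma A.1, all symmetries of $P$ have the same $\gamma=\gamma(P)$ and $\sigma=\sigma(P)$. The periods of $P$ are therefore those of the right-continuous function $p(t)=e^tS(q(t))$. Either $p\equiv1$, in which case $P$ is a GPD and we set $d(P)=0$, or the periods are the multiples of a least period $d(P)>0$. Write $\theta(P)=(\gamma(P),\sigma(P),d(P))$.

If $X\sim P$, $d>0$ is a period and $c=e^{-d}$, then

$$X=q(T),\qquad T=dN+W,\qquad \Pr(N=n)=(1-c)c^n,\quad n\ge0.\tag{2.1}$$

Here $W\in(0,d]$ is independent of $N$, and its law, the *pattern*, is arbitrary. The equation $\mathcal T_\theta S=S$ contains Pickands' formula: the points $0,q(d),q(2d)$ have tail probabilities $1,c,c^2$, and the ratio of their spacings is $c^{-\gamma}$.

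Distances are measured by

$$\|f\|_s=\int_0^\infty\frac{|f(sx)|}{(1+x)^2}\,dx,\qquad \delta(Q,P)=\|S_Q-S_P\|_{\sigma(P)},\quad P\in\mathcal S,$$

where $S_Q$ is the survival function of $Q$. Thus $\delta$ is at most the Kolmogorov distance. Also $\|f\|_s\le\max(s/s',s'/s)\|f\|_{s'}$. We abbreviate $\|f\|=\|f\|_1$.

Fix $D,\Gamma>0$. The data $Y_1,\dots,Y_k$ are the positive excesses over a threshold $u$, in order of appearance. Given $k$, they are independent with the excess law $F_u$. Let $\mathbb P_k$ be their empirical law and $\hat S_k$ its survival function. Put $\hat s=\min\{x:\hat S_k(x)\le e^{-2D}\}$.

**Definition 2.2** *The minimum distance estimator $(\check\gamma_k,\check\sigma_k,\check d_k)$ minimizes $\|\mathcal T_\theta\hat S_k-\hat S_k\|_{\hat s}$ over*

$$|\gamma|\le\Gamma,\qquad \frac{\hat s}{q_{\Gamma,1}(5D)}\le\sigma\le\frac{\hat s}{q_{-\Gamma,1}(D/4)},\qquad D/2\le d\le D.$$

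To improve on it, let $\Phi$ be the space of $C^2$ functions on $\mathbb R$ with compact support in $(0,\infty)$. For $\phi\in\Phi$ define

$$\psi_{\phi,\theta}(x)=\frac{e^d\phi(A_\theta^{-1}x)-\phi(x)}{d},$$

read as $\phi(x)-(\sigma+\gamma x)\phi'(x)$ if $d=0$. This function has mean zero under every law with symmetry $\theta$. Writing $Qf=\int f\,dQ$, put

$$\mu_{Q,\sigma}(\phi)=\big(Q\phi,\ Q[x\phi'],\ \sigma Q\phi'\big),\qquad |\phi|_\sigma=\sup_{x>0}(1+x/\sigma)^3\big(|\phi|+\sigma|\phi'|+\sigma^2|\phi''|\big)(x).$$

**Definition 2.3** *Let $m=\lceil k^{3/4}\rceil$ and $\eta_k=(\log k)^{-2}$, and let $R_k\to\infty$ with $R_k\le\log k$. From $Y_1,\dots,Y_m$ compute $\check\gamma_m$, $\check\sigma_m$ and the following.*

(a) *Let $\bar d$ be the least $d\in[\eta_k,D]$ such that*

$$\|\mathcal T_{(\check\gamma_m,\check\sigma_m,d)}\hat S_m-\hat S_m\|_{\check\sigma_m}\le k^{-1/3},$$

*or $\bar d=D$ if there is none. Set $\bar\theta=(\check\gamma_m,\check\sigma_m,\bar d)$.*

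(b) *Let $\hat\phi$ minimize, to within $1/k$ and over $|\phi|_{\check\sigma_m}\le R_k$, the convex criterion*

$$\mathbb P_m\psi_{\phi,\bar\theta}^2+k^{1/4}\,\big|\mu_{\mathbb P_m,\check\sigma_m}(\phi)-(\check\gamma_m,1,0)\big|.$$

*With $\hat\psi=\psi_{\hat\phi,\bar\theta}$, the refined estimator and its variance estimator are*

$$\hat\gamma_k=\check\gamma_m+\frac1{k-m}\sum_{i=m+1}^k\hat\psi(Y_i),\qquad \hat V_k=\mathbb P_m\hat\psi^2.$$

Minimizers are selected measurably and in units of the estimated scale, so both estimators are location and scale invariant. The tuning constants were chosen to make the proofs short. We make no claim about their finite-sample merits.

## 3 Large Sample Properties

### 3.1 Uniform Rate and Consistency

**Theorem 3.1** *There is a constant $C=C(D,\Gamma)$ such that, for every sample and every $P\in\mathcal S(D,\Gamma)$,*

$$|\check\gamma_k-\gamma(P)|\le C\,\delta(\mathbb P_k,P).$$

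*The same bound holds for $|\check\sigma_k/\sigma(P)-1|$ when its right-hand side is at most $1$. In particular, if the $Y_i$ are independent with an arbitrary law $Q$ on $(0,\infty)$, then*

$$\Pr\Big\{|\check\gamma_k-\gamma(P)|>C\big(\delta(Q,P)+\sqrt{x/k}\,\big)\Big\}\le2e^{-2x},\qquad x>0.$$

The rate is optimal already for the GPD family. A bound on the period cannot be dispensed with. For large $d$, all observations have $N=0$ with high probability, and since the pattern is arbitrary they then say nothing about $\gamma$.

**Corollary 3.2** *Let $F$ satisfy (1.1) with $\log r\le D$ and $|\gamma|\le\Gamma$. If the thresholds satisfy $u_n\uparrow x_+$ and $n\bar F(u_n)\to\infty$, then $\check\gamma_k\to\gamma$ in probability.*

### 3.2 Asymptotic Normality

The excess law of a periodic tail does not converge as the threshold rises, because its phase keeps changing. We therefore let the approximating law depend on $k$.

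**Condition 3.3** *After a change of scale, $Y_1,\dots,Y_k$ are independent with law $Q_k$. There are $P_k,P\in\mathcal S(D,\Gamma)$, with $\sigma(P_k)=\sigma(P)=1$, such that*

- *$P_k\to P$ weakly and $\gamma_k:=\gamma(P_k)\to\gamma(P)$;*
- *either $P$ and all $P_k$ are GPDs, or $P_k$ has a period $d_k\le D$ with $d_k\to d(P)>0$;*
- *$R_k\sqrt k\,\delta(Q_k,P_k)\to0$.*

For $P\in\mathcal S$, call $\phi\in\Phi$ *feasible* if $\mu_{P,\sigma(P)}(\phi)=(\gamma(P),1,0)$. Define

$$V^*(P)=\inf\{P\psi_{\phi,\theta(P)}^2:\ \phi\text{ feasible}\}.\tag{3.1}$$

This quantity is finite, and is evaluated in Section 4.

**Theorem 3.4** *Under Condition 3.3,*

$$V^*(P_k)-o_p(1)\le\hat V_k\le V^*(P)+o_p(1).$$

(i) *If $V^*(P_k)\to V^*(P)$, in particular if $P_k=P$, then $\sqrt k(\hat\gamma_k-\gamma_k)\Rightarrow N(0,V^*(P))$.*

(ii) *If $\liminf V^*(P_k)>0$, which holds whenever $\gamma(P)\ne0$, then $(k/\hat V_k)^{1/2}(\hat\gamma_k-\gamma_k)\Rightarrow N(0,1)$.*

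**Remark 3.5** Let $\bar F=\bar F_0\{1+O(\bar F_0^{\,\beta})\}$ near the endpoint, with $\beta>0$ and $F_0\in\mathcal S(D,\Gamma)$ continuous. The excess laws of $F_0$ lie in $\mathcal S(D,\Gamma)$ and, up to scale, depend continuously and periodically on $q^{-1}(u)$. If $R_k\sqrt k(k/n)^\beta\to0$, every sequence of thresholds therefore has a subsequence satisfying Condition 3.3. For $\gamma\neq0$, statement (ii) then holds along the whole sequence.

**Remark 3.6** Assume the second-order Condition 3.2 of Segers (2005), with tail quantile function $U$ and rate function $\varepsilon$, and take $u=U(n/k)$. By his Lemma B.3, the log-ratio of the upper $t$-quantiles of $F_u$ and of the approximating GPD is $O(|\varepsilon(n/k)|t^{-1/2})$. Integrating over $t$ gives $\delta=O(|\varepsilon(n/k)|)$. Hence $R_k\sqrt k\,\varepsilon(n/k)\to0$ suffices for the limit $N(0,V(\gamma))$, for all $|\gamma|\le\Gamma$ including $\gamma=-1/2$. This bias condition is stronger than his by the factor $R_k$, which may grow arbitrarily slowly.

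## 4 The Optimal Variance

How large is $V^*(P)$, and can it be improved?

Let $\theta(P)=(\gamma,\sigma,d)$ and use (2.1). For a GPD, $T$ is standard exponential and we set $W=0$.

Call $P$ *smooth* if $T$ has a locally absolutely continuous density $f$ on $(0,\infty)$ with $\int f'^2/f<\infty$, and *rough* otherwise. For smooth $P$, the variable $\ell=-(f'/f)(T)$ is a function of $W$. It is almost surely constant only for a GPD, since $f'=-\ell f$ then forces $f$ to be exponential. Put

$$g(t)=\frac{1-e^{-\gamma t}}\gamma,\qquad J(t)=\int_0^tg,\qquad\kappa(d)=\Big(\frac{\sinh(d/2)}{d/2}\Big)^2,$$

$$z_1=T,\qquad z_2=T\ell-1,\qquad z_3=J(T)\ell-g(T),\qquad(\dot\gamma_1,\dot\gamma_2,\dot\gamma_3)=(\gamma,\gamma,1).$$

The set $\mathcal I$ of relevant indices is as follows.

| | $\gamma\le-1/2$ | $\gamma>-1/2$ |
|---|---|---|
| rough | $\{1\}$ | $\{1\}$ |
| smooth, not a GPD | $\{1,2\}$ | $\{1,2,3\}$ |
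| GPD | $\{1\}$ | $\{1,3\}$ |

For $i\in\mathcal I$ let $\tilde z_i=z_i-E[z_i\mid W]$. Let $I=(E\tilde z_i\tilde z_j)_{i,j\in\mathcal I}$ and $\dot\gamma_{\mathcal I}=(\dot\gamma_i)_{i\in\mathcal I}$.

**Theorem 4.1** *For every $P\in\mathcal S$, the matrix $I$ is invertible and $V^*(P)=\dot\gamma_{\mathcal I}^\top I^{-1}\dot\gamma_{\mathcal I}$. In particular,*

$$V^*(P)=\begin{cases}V(\gamma),&P\text{ a GPD},\\ \gamma^2\kappa(d),&P\text{ rough},\\ \gamma^2\kappa(d)\,E(\ell-1)^2/\operatorname{Var}\ell,&P\text{ smooth, not a GPD, }\gamma\le-1/2.\end{cases}$$

For the St Petersburg law, $\gamma=1$ and $V^*=\kappa(\log2)\doteq1.04$, against $V(1)=4$. For the geometric law, $V^*=0$.

To state optimality we need paths through $P$. Take $a\in\mathbb R^3$ with $a_i=0$ for $i\notin\mathcal I$. Let $h$ be a trigonometric polynomial of period $d$, with $h=0$ if $P$ is a GPD. Give $T_s$ a law proportional to $e^{s(a_1t+h(t))}\Pr(T\in dt)$, and let

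$$P_s=\text{law of }\ q_{\gamma+sa_3,\sigma}\big((1+sa_2)T_s\big).\tag{4.1}$$

For small $s$, this law belongs to $\mathcal S$. It has index $(\gamma+sa_3)(1+sa_2)/(1-sa_1)$ and period $d(1-sa_1)$, and it is a GPD if $P$ is.

An estimator $\gamma_k^*$ is *regular* along a family of paths if $\sqrt k\{\gamma_k^*-\gamma(P_{1/\sqrt k})\}$ has a limit law under $P_{1/\sqrt k}$, the same for each path.

**Theorem 4.2** *Let $P\in\mathcal S$ with $d(P)<D$ and $|\gamma(P)|<\Gamma$. The limit law of any estimator that is regular along the paths (4.1) is the convolution of $N(0,V^*(P))$ with a probability measure. The estimator $\hat\gamma_k$ is regular along these paths, with limit $N(0,V^*(P))$.*

The bound depends on the pattern, but only within limits set by the generalized Pickands variance.

**Theorem 4.3** *If $P\in\mathcal S$ has least period $d>0$ and $c=e^{-d}$, then*

$$\gamma^2\kappa(d)\le V^*(P)\le\kappa(2d)\,V(c,\gamma).$$

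*The lower bound is attained by every rough law. For $\gamma\le-1/2$, the upper bound is the supremum over all patterns.*

The proof produces the upper bound as $\cosh^2(d/2)$ times $\kappa(d)V(c,\gamma)$. At $c=1/2$, the latter is the variance of the adaptive estimator of Drees (1995); see Segers (2005, Remark 4.5).

The period varies continuously along (4.1). We do not claim regularity against small perturbations that multiply the least period, or that give a GPD a period. In the second case no estimator could have it.

**Theorem 4.4** *Let $P$ be a GPD and $D>0$. To the paths (4.1), add those obtained with $a=0$ and $h$ any real multiple of $\cos\nu t$ or $\sin\nu t$, where $\nu\ge2\pi/D$. No estimator is regular along this family.*

Thus $\gamma$ is uniformly estimable at rate $k^{-1/2}$ on $\mathcal S(D,\Gamma)$, although regular estimation fails at the classical laws.

**Remark 4.5** The two estimators can be combined. Project $\hat\gamma_k$ onto the interval $\check\gamma_k\pm L_k/\sqrt k$, where $L_k\to\infty$ arbitrarily slowly. Theorem 3.4 is unaffected, and the error is $O_p(L_k/\sqrt k)$ uniformly on $\mathcal S(D,\Gamma)$.

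## A Proofs

The letter $C$ denotes constants that may change from line to line. Let $\omega(y)=y_+/(1+y_+)$. For $\theta,\theta'$ in a compact rectangle of $\mathbb R\times(0,\infty)\times[0,\infty)$, any $f$, and any survival function $S$,

$$\|\mathcal T_\theta f\|\le C\|f\|,\qquad\|\mathcal T_\theta S-\mathcal T_{\theta'}S\|\le C|\theta-\theta'|.\tag{A.1}$$

The first bound is a change of variables. For the second, let $X$ have survival function $S$. Then

$$\|S\circ A_\theta-S\circ A_{\theta'}\|\le E|\omega(A_\theta^{-1}X)-\omega(A_{\theta'}^{-1}X)|,$$

and $\theta\mapsto\omega(A_\theta^{-1}x)$ is Lipschitz uniformly in $x$.

**Lemma A.1 (Stability)** *Let $K\subset\mathbb R\times(0,\infty)$ be compact. There is a constant $C=C(K,D)$ such that, if $\theta,\theta'\in K\times[D/2,D]$ and $\theta$ is a symmetry of $S$, then*

$$|\gamma'-\gamma|+|\sigma'-\sigma|\le C\|\mathcal T_{\theta'}S-S\|.$$

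*Proof.* Let $\epsilon=\|\mathcal T_{\theta'}S-S\|$. By compactness we may assume that $\epsilon$ is small. Write $A_\theta x=ax+b$ and $A_{\theta'}x=a'x+b'$.

First we show that the two maps nearly commute. The functions $\mathcal T_{\theta'}\mathcal T_\theta S$ and $\mathcal T_\theta\mathcal T_{\theta'}S$ are both within $C\epsilon$ of $S$, by (A.1). Since $a-1=\gamma b/\sigma$,

$$A_{\theta'}A_\theta x-A_\theta A_{\theta'}x=bb'(\gamma'/\sigma'-\gamma/\sigma)=:\tau.$$

The two functions are therefore of the form $H$ and $H(\cdot+h)$, with $h=|\tau|/(aa')\le C$ and $H$ decreasing to zero. Put

$$M(H)=\int_{(0,\infty)}\frac{y}{(1+y)^3}\,(-dH(y))=\int_0^\infty\frac{1-2y}{(1+y)^4}H(y)\,dy.$$

By Fubini's theorem,

$$C\epsilon\ge\|H-H(\cdot+h)\|=\int\{\omega(y)-\omega(y-h)\}(-dH(y))\ge\frac h{1+h}M(H).$$

Now $|M(H)-M(S)|\le\|H-S\|\le C\epsilon$. Also $M(S)\ge1/C$, because $S$ gives mass $e^{-d}(1-e^{-d})$ to $(q(d),q(2d)]$. Hence $h\le C\epsilon$. With $\rho=\sigma'/\sigma$, this gives $|\gamma'-\rho\gamma|\le C\epsilon$.

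Next we show that $\rho$ is close to $1$. Let $\theta''=(\rho\gamma,\rho\sigma,d')$. By (A.1), $\|\mathcal T_{\theta''}S-S\|\le C\epsilon$. Moreover, $A_{\theta''}q(t)=q(t+\rho d')$. Restricting the norm to $x=q(t)$ with $0\le t\le d$, we obtain

$$\int_0^d\big|e^{(1-\rho)d'}p(t+\rho d')-p(t)\big|\,dt\le C\epsilon.$$

The function $p$ has period $d$, so the left side is at least $|e^{(1-\rho)d'}-1|\int_0^dp$. As $p\ge e^{-d}$, we conclude that $|\rho-1|\le C\epsilon$. □

Any two periods have multiples in $[D/2,D]$ when $D$ is large. The lemma thus shows that $\gamma(P)$ and $\sigma(P)$ are well defined.

*Proof of Theorem 3.1.* By scale invariance, take $\sigma(P)=1$. Let $\epsilon=\|\hat S_k-S\|$. Since $|\check\gamma_k-\gamma|\le2\Gamma$, it suffices to treat $\epsilon\le\epsilon_0$, for a small $\epsilon_0=\epsilon_0(D,\Gamma)$.

We have $e^{-t-D}\le S(q(t))\le e^{-t+D}$. If $\hat s\le q(D/4)$, then $S-\hat S_k\ge e^{-3D/2}-e^{-2D}$ on $[q(D/4),q(D/2)]$. If $\hat s>q(5D)$, then $\hat S_k-S\ge e^{-2D}-e^{-3D}$ on $[q(4D),q(5D)]$. Both are impossible for small $\epsilon_0$. As $q_{\gamma,1}(t)$ increases with $\gamma$,

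$$q_{-\Gamma,1}(D/4)\le\hat s\le q_{\Gamma,1}(5D).$$

So the search region of Definition 2.2 lies in a fixed compact set and contains a symmetry of $P$. At that symmetry the criterion is at most $C\epsilon$, by (A.1). The minimizer $\check\theta$ therefore satisfies $\|\mathcal T_{\check\theta}S-S\|\le C\epsilon$, and Lemma A.1 applies.

The probability bound follows from $\Pr\{\sup|\hat S_k-S_Q|>\sqrt{x/k}\}\le2e^{-2x}$ (Massart, 1990). □

*Proof of Corollary 3.2.* By Theorem 3.1, it suffices to show that

$$\inf\{\delta(F_u,P):P\in\mathcal S(D,\Gamma),\ \gamma(P)=\gamma\}\to0\qquad\text{as }u\uparrow x_+.$$

Let $\Lambda=-\log G$, so that $\Lambda(Bx)=\Lambda(x)/r$. There is a point where $0<\Lambda<\infty$. Its orbit under $B$ spans an open interval on which $0<\Lambda<\infty$ and $Bx>x$. At continuity points in this interval, $n_j\bar F(a_jx+b_j)\to\Lambda(x)$. Fix such a point $x_0$. Then $v_j=a_jx_0+b_j$ tends to $x_+$ from below.

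Given a sequence $u\uparrow x_+$, choose $j\to\infty$ with $v_j\le u<v_{j+1}$. Along a subsequence,

$$(u-b_j)/a_j\to z\in[x_0,Bx_0],\qquad n_j\bar F(u)\to L\in[\Lambda(z),\Lambda(z-)].$$

Hence $\bar F(u+a_jx)/\bar F(u)\to S_*(x):=\Lambda(z+x)/L$ for almost every $x>0$.

Put $b=Bz-z>0$. Then $S_*(r^\gamma x+b)=S_*(x)/r$, $S_*\le1$ and $S_*(b-)\ge1/r$. Let $S_\eta$ equal $1$ on $[0,\eta)$ and $S_*$ on $[\eta,b)$. Extend it by the same functional equation, and by zero beyond the fixed point of $x\mapsto r^\gamma x+b$ if $\gamma<0$. This is the survival function of a law in $\mathcal S(D,\Gamma)$ with index $\gamma$. As $\eta\downarrow0$, it tends to $S_*$ almost everywhere. Dominated convergence finishes the proof. □

*Proof of Theorem 4.1.* Write $\psi_\phi=\psi_{\phi,\theta(P)}(X)$ and $\varphi=\phi\circ q$. Let $\nabla v=\{v(\cdot+d)-v\}/d$, or $\nabla v=v'$ if $d=0$.

*Step 1: the constraints.* For $d>0$ and square integrable $v=v(T)$, the representation (2.1) gives

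$$E[\psi_\phi v]=E[\varphi\nabla v],\tag{A.2}$$

and $\nabla v$ is square integrable too. In particular, $E[\psi_\phi\mid W]=0$. For $d=0$ we have $\psi_\phi=\varphi-\varphi'$, and (A.2) is integration by parts, valid for $v=1$ and for the $z_i$ with $i\in\mathcal I$. Define

$$\lambda(\phi)=\big(E\varphi,\ E\varphi',\ E[\varphi'\nabla J]\big).$$

The identity $g(t+w)=g(w)+e^{-\gamma w}g(t)$ shows that $\nabla J=\bar g+(1-\gamma\bar g)g$. Here $\bar g$ is the average of $g$ on $[0,d]$, and $1-\gamma\bar g>0$. Also $\varphi'(T)=(\sigma+\gamma X)\phi'(X)$ and $g(T)\varphi'(T)=X\phi'(X)$. Thus $\lambda$ is an invertible linear transform of $\mu_{P,\sigma}$, and $\phi$ is feasible if and only if $\lambda(\phi)=\dot\gamma$.

For smooth $P$ we have $f(t)\le Ce^{-t}$, so $E[\xi\varphi']=E[\varphi(\xi\ell-\xi')]$ for $\xi=1$, and for $\xi=\nabla J$ if $\gamma>-1/2$. With (A.2), this yields in all cases

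$$E[\psi_\phi z_i]=\lambda_i(\phi),\qquad i\in\mathcal I.\tag{A.3}$$

*Step 2: the dual relations.* Suppose that $v\in L^2$ and $a\in\mathbb R^3$ satisfy

$$E[\psi_\phi v]=a\cdot\lambda(\phi)\quad\text{whenever }\varphi\in C_c^\infty(0,\infty).\tag{A.4}$$

Let $d>0$ and $\xi=a_2+a_3\nabla J$. Then $E[\xi\varphi']=E[\varphi(\nabla v-a_1)]$. If $(a_2,a_3)\ne0$, then $\xi$ has at most one zero. The distributional derivative of $\xi(t)\Pr(T\in dt)$ is the law of $T$ multiplied by a square integrable function. Beyond the zero of $\xi$, therefore, $T$ has a locally absolutely continuous density with $f'^2/f$ locally integrable. By periodicity $P$ is smooth, and

$$\nabla v=a_1+\xi\ell-\xi'.$$

Applying $\nabla$ once more gives $a_3e^{-\gamma T}(\ell+\gamma)$ times a positive constant. The function $\ell+\gamma$ of $W$ is not almost surely zero. If $\gamma\le-1/2$, then $Ee^{-2\gamma dN}=\infty$, which forces $a_3=0$.

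In every case, then, $a_i=0$ for $i\notin\mathcal I$, and $\nabla(v-\sum a_iz_i)=0$. This means that $v-\sum a_iz_i$ is a function of $W$.

If $v=0$, the same computation gives $a_3=0$, and then $a_1=a_2=0$ because $\ell$ is not constant. So $\lambda$ maps onto $\mathbb R^3$, and $I$ is invertible by (A.3).

Now let $d=0$. Then $\lambda_1=\lambda_2$ and $z_3=(1+\gamma)J-T$. Solving (A.4) in the sense of distributions gives

$$v=(a_1+a_2)T+a_3z_3+\text{const}.$$

If $\gamma\le-1/2$, square integrability forces $a_3(1+\gamma)=0$. Invertibility of $I$ is clear here.

*Step 3: conclusion.* Put $\psi^*=\dot\gamma_{\mathcal I}^\top I^{-1}(\tilde z_i)_{i\in\mathcal I}$. It has the least second moment among all $\psi$ with

$$E[\psi\mid W]=0,\qquad E[\psi z_i]=\dot\gamma_i\quad(i\in\mathcal I).\tag{A.5}$$

By (A.3), $V^*(P)\ge E\psi^{*2}$.

By Step 2, (A.4) implies $E[\psi^*v]=a\cdot\dot\gamma$. The Hahn–Banach theorem then puts $(\psi^*,\dot\gamma)$ in the closure of the linear space $\{(\psi_\phi,\lambda(\phi))\}\subset L^2\times\mathbb R^3$. The range of $\lambda$ is finite-dimensional, so an approximating sequence can be corrected, by vanishing amounts, to satisfy $\lambda(\phi)=\dot\gamma$ exactly. Hence $V^*(P)=E\psi^{*2}$.

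For the special cases with $d>0$, use $\tilde z_1=d(N-EN)$, $\tilde z_2=\tilde z_1\ell$ and $d^2\operatorname{Var}N=1/\kappa(d)$.

For a GPD with $\gamma\le-1/2$, the value is $\gamma^2/\operatorname{Var}T=\gamma^2$. For $\gamma>-1/2$, the constraints become $E\psi=0$, $E\psi T=\gamma$ and $E\psi J(T)=1$. The regression of $J(T)$ on $T$ has slope $(2+\gamma)/(1+\gamma)^2$ and residual variance $(1+\gamma)^{-4}(1+2\gamma)^{-1}$. This gives $\gamma^2+(1+2\gamma)=V(\gamma)$. □

*Proof of Theorem 4.2.* We claim that (4.1) is differentiable in quadratic mean, with score the centered version of $\sum a_iz_i+h(W)$. If $a_2=a_3=0$, it is an exponential family and the claim is clear.

Otherwise $P$ is smooth. Let $\pi_s$ be the density of $P_s$. Moving $T$ with velocity $\xi(T)$ contributes $\xi\ell-\xi'$ to the score. The velocities belonging to $a_2$ and $a_3$ are $t$ and $\partial_\gamma q/q'=J$, which identifies the score.

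The function $\sqrt f$ is locally absolutely continuous. The endpoint moves only if $a_3\neq0$, hence only if $\gamma>-1/2$, and then $\pi_s$ vanishes at a finite endpoint. So $s\mapsto\sqrt{\pi_s(x)}$ is absolutely continuous for almost every $x$.

In terms of $T_s$, the score at $s$ is $\alpha_s\ell+\beta_s$, where $\alpha_s(t)$ and $\beta_s(t)$ are continuous in $s$. They are $O(e^{bt})$ for some $b<1/2$, uniformly for small $s$. The Fisher information $i(s)$ is therefore continuous. As in Hájek (1972),

$$\int\Big(\frac{\sqrt{\pi_s}-\sqrt{\pi_0}}s\Big)^2\le\frac1{4s}\int_0^si(v)\,dv\to\frac{i(0)}4.$$

Together with almost everywhere convergence of the difference quotients, this proves the claim.

The scores form a linear space. Its closure contains $\psi^*$, since trigonometric polynomials are dense in $L^2(W)$. By (A.5), the inner product of $\psi^*$ with the score equals $a\cdot\dot\gamma$, which is the derivative of $\gamma(P_s)$ at $0$. The convolution theorem (van der Vaart, 1998, Theorem 25.20) gives the first assertion.

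The laws $P_{1/\sqrt k}$ satisfy Condition 3.3 after rescaling. Under $P$ we have $\hat V_k\to V^*(P)$ in probability, and by contiguity the same holds under $P_{1/\sqrt k}$. Regularity now follows from (B.5) below. □

*Proof of Theorem 4.3.* The lower bound is $\dot\gamma_1^2/I_{11}$. Since $V(c,\gamma)\ge\gamma^2$, only the upper bound for smooth $P$ remains.

Choose $\chi=\chi(N)$ of least second moment subject to $E\chi=0$, $E[\chi dN]=\gamma$ and, if $\gamma>-1/2$, $E[\chi J(dN)]=1$. Set

$$\psi=\chi(N)\,e^W/Ee^W.$$

Since $e^tf(t)$ is periodic, its derivative integrates to zero over a period. This says that $E[e^W\ell]=Ee^W$. Hence $E\psi z_1=E\psi z_2=\gamma$.

For $\gamma>-1/2$, use $J(t+w)=J(w)+g(w)t+e^{-\gamma w}J(t)$. It gives

$$E[\chi J(dN+w)]=\gamma g(w)+e^{-\gamma w}=1$$

for all $w$. Differentiating in $w$ gives $E[\chi g(dN+w)]=0$, and so $E\psi z_3=1$. Thus $\psi$ satisfies (A.5), and

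$$V^*(P)\le E\chi^2\cdot\frac{Ee^{2W}}{(Ee^W)^2}\le E\chi^2\cdot\cosh^2(d/2).$$

The last step is the Kantorovich inequality for a variable with values in $[1,e^d]$.

We claim that $E\chi^2=\kappa(d)V(c,\gamma)$. This is immediate for $\gamma\le-1/2$. For $\gamma>-1/2$ with $\gamma\ne0$, the third constraint is equivalent to $E[\chi c^{\gamma N}]=0$. The geometric generating function gives

$$1-\operatorname{corr}^2(N,c^{\gamma N})=\frac{c(1-c^\gamma)^2}{(1-c^{1+\gamma})^2}=\frac{\gamma^2}{V(c,\gamma)},$$

from which the claim follows. It extends to $\gamma=0$ by continuity of the covariance matrix of $(dN,J(dN))$. Finally, $\kappa(d)\cosh^2(d/2)=\kappa(2d)$.

For sharpness, take $f(t)\propto\exp\{-t-L\operatorname{dist}(t,d\mathbb Z)\}$. Then $\ell-1=\pm L$, and the plus sign has probability tending to $1/(1+c)$ as $L\to\infty$. Therefore

$$\frac{E(\ell-1)^2}{\operatorname{Var}\ell}\to\frac{(1+c)^2}{4c}=\cosh^2(d/2),$$

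and Theorem 4.1 applies. □

*Proof of Theorem 4.4.* We use the argument of van der Vaart (1991) that regularity implies differentiability. Suppose that $\gamma_k^*$ is regular. Take finitely many paths, with scores $h_j$ and index derivatives $e_j$. Under $P$ and along a subsequence,

$$\Big(\sqrt k(\gamma_k^*-\gamma),\ \big(k^{-1/2}\textstyle\sum_ih_j(Y_i)\big)_j\Big)\Rightarrow(\zeta,(Z_j)_j).$$

Regularity and Le Cam's third lemma give, for all real $x$ and $s$,

$$E\big[e^{ix\zeta}e^{sZ_j-s^2EZ_j^2/2}\big]=e^{ixse_j}Ee^{ix\zeta}.$$

Differentiating at $s=0$ yields $E[e^{ix\zeta}Z_j]=ixe_jEe^{ix\zeta}$. Fix $x\ne0$ with $Ee^{ix\zeta}\neq0$. By the Cauchy–Schwarz inequality,

$$\Big|\sum\alpha_je_j\Big|\le C\Big\|\sum\alpha_jh_j\Big\|_{L^2(P)}\tag{A.6}$$

for all real $\alpha_j$, with $C$ depending only on the limit law.

The added paths have $e_j=0$, and their scores span a dense subspace of the centered functions in $L^2(P)$. Indeed, if a centered $v$ is orthogonal to all of them, then $z\mapsto E[ve^{zT}]$ is analytic on $\operatorname{Re}z<1/2$ and vanishes on a ray of the imaginary axis, so $v=0$.

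By (A.6), every path then has index derivative zero. This is false for $a=(1,0,0)$ if $\gamma\ne0$, and for $a=(0,0,1)$ if $\gamma=0$. □

## B Proof of Theorem 3.4

Let $S_k$ be the survival function of $P_k$. Condition 3.3 and Theorem 3.1 give

$$\|\hat S_m-S_k\|+|\check\gamma_m-\gamma_k|+|\check\sigma_m-1|=O_p(k^{-3/8}).\tag{B.1}$$

We work on the event $1/2\le\check\sigma_m\le2$. There, norms with subscript $\check\sigma_m$ are equivalent to those with subscript $1$.

*Step 1: the period.* By (A.1) and (B.1), with probability tending to one, every period of $P_k$ in $[\eta_k,D]$ passes the test in Definition 2.3(a), and

$$\|\mathcal T_{(\gamma_k,1,\bar d)}S_k-S_k\|\le Ck^{-1/3}.$$

In the GPD case it follows that $\bar d=\eta_k$, and we set $d_k=\eta_k$.

In the other case, $\eta_k\le\bar d\le d_k$. The $d_k$-periodic function $p_k$ belonging to $P_k$ satisfies

$$\int_0^{d_k}|p_k(t+\bar d)-p_k(t)|\,dt\le Ck^{-1/3}.$$

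Since $d(P)$ is the least period of $p$, there is a finite set of integers $j$, with greatest common divisor $1$, at which $p$ has nonzero Fourier coefficients. The corresponding coefficients of $p_k$ converge to these. In particular, $d_k=d(P_k)$ for large $k$.

For these $j$ we obtain $|e^{2\pi ij\bar d/d_k}-1|\le Ck^{-1/3}$. By Bézout's identity the same holds for $j=1$. As $\eta_k\gg k^{-1/3}$, we must have $d_k-\bar d\le Ck^{-1/3}$.

In both cases, $\theta_k=(\gamma_k,1,d_k)$ is a symmetry of $P_k$, and

$$|\bar\theta-\theta_k|=O_p(k^{-1/3}),\qquad|\bar\theta-\theta(P_k)|=O_p(\eta_k).\tag{B.2}$$

*Step 2: bounds for test functions.* With $y_s=A_{(\gamma,\sigma,sd)}^{-1}x$, we have

$$\psi_{\phi,\theta}(x)=\int_0^1e^{sd}\{\phi(y_s)-(\sigma+\gamma y_s)\phi'(y_s)\}\,ds.$$

So, uniformly for $\theta$ in a compact rectangle that may include $d=0$,

$$(1+x)^2\big(|\psi_{\phi,\theta}|+|\psi_{\phi,\theta}'|\big)+|\partial_\theta\psi_{\phi,\theta}|\le C|\phi|_1.\tag{B.3}$$

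For bounded $C^1$ functions $v$, integration by parts gives

$$|Qv-Q'v|\le\sup_x\{(1+x)^2|v'(x)|\}\,\|S_Q-S_{Q'}\|.$$

Consequently, uniformly over the test functions allowed in Definition 2.3(b), the means of $\phi$, $x\phi'$, $\phi'$, $\psi$ and $\psi^2$ under $\mathbb P_m$, $Q_k$ and $P_k$ differ by $O_p(R_k^2k^{-3/8})$. The means of $\psi$ under $Q_k$ and $P_k$ differ by $o(k^{-1/2})$.

*Step 3: corrections.* There is a fixed finite-dimensional subspace of $\Phi$ with the following property. For large $k$, any $\phi$ can be made feasible for $P_k$ by adding an element of this subspace of norm at most $C|\mu_{P_k,1}(\phi)-(\gamma_k,1,0)|$.

If $P$ is not a GPD, this holds because $\mu_{P,1}$ maps onto $\mathbb R^3$, by the proof of Theorem 4.1, and $P_k\to P$ weakly.

For GPDs, the first constraint follows from the other two, because $P_k\psi_{\phi,\theta(P_k)}=0$. Those two are linearly independent under $P$. Indeed, $P[(\alpha x+\beta)\phi']=0$ for all $\phi$ makes $(\alpha x+\beta)P(dx)$ a multiple of Lebesgue measure on $(0,\infty)$. For a GPD this forces $\alpha=\beta=0$.

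*Step 4: the variance.* Fix $\epsilon>0$, and let $\phi$ be feasible for $P$ with $P\psi_{\phi,\theta(P)}^2<V^*(P)+\epsilon$. Step 3 gives $\phi_k$, feasible for $P_k$, with $|\phi_k-\phi|_1\to0$.

At $\phi_k$, the penalty in Definition 2.3(b) is $O_p(k^{1/4-3/8})$. The quadratic term converges in probability to $P\psi_{\phi,\theta(P)}^2$, by (B.1)–(B.3). Since $\hat\phi$ is a near minimizer, we conclude that

$$\hat V_k\le V^*(P)+o_p(1),\qquad\mu_{P_k,1}(\hat\phi)=(\gamma_k,1,0)+O_p(k^{-1/4}).\tag{B.4}$$

Conversely, correct $\hat\phi$ by Step 3 to a function $\tilde\phi$ that is feasible for $P_k$. By (B.2) and (B.3),

$$\sup|\hat\psi-\psi_{\tilde\phi,\theta(P_k)}|=O_p(R_k\eta_k)=o_p(1).$$

Definition (3.1) and Step 2 now give $V^*(P_k)\le\hat V_k+o_p(1)$.

*Step 5: the bias.* Put

$$\Psi(\theta)=P_k\big[e^d\hat\phi\circ A_\theta^{-1}-\hat\phi\big].$$

Then $\Psi(\theta_k)=0$, and the second derivatives of $\Psi$ are $O(R_k)$.

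Write $A_\theta x=ax+b$. For $v$ vanishing on $(-\infty,0]$, the symmetry gives $P_k[e^{d_k}v\circ A_{\theta_k}^{-1}]=P_kv$. The derivative of $\Psi$ at $\theta_k$ in a direction $(\Delta\gamma,\Delta\sigma,\Delta d)$ is therefore

$$\Delta d\,P_k\hat\phi-(d_k\Delta\gamma+\gamma_k\Delta d)\,P_k[x\hat\phi']-\frac{\Delta b}a\,P_k\hat\phi',$$

where $\Delta b$ is the corresponding derivative of $b$. By (B.4), this equals $-d_k\Delta\gamma$ up to $O_p(k^{-1/4})$ times the length of the direction. Taylor's formula and (B.2) give

$$\Psi(\bar\theta)=-d_k(\check\gamma_m-\gamma_k)+O_p(k^{-7/12}+R_kk^{-2/3}).$$

Divide by $\bar d\ge\eta_k$, and use $d_k/\bar d=1+O_p(k^{-1/3})$. With Step 2, we obtain

$$Q_k\hat\psi=-(\check\gamma_m-\gamma_k)+o_p(k^{-1/2}).$$

*Step 6: the limit law.* It follows that

$$\sqrt k(\hat\gamma_k-\gamma_k)=\frac{\sqrt k}{k-m}\sum_{i>m}\{\hat\psi(Y_i)-Q_k\hat\psi\}+o_p(1).$$

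Given $Y_1,\dots,Y_m$, the summands are independent, centered and bounded by $CR_k=o(\sqrt k)$. Their variance is $\hat V_k+o_p(1)$, which is bounded in probability. Expanding the characteristic function gives, for each real $x$,

$$E\big[e^{ix\sqrt k(\hat\gamma_k-\gamma_k)}\,\big|\,Y_1,\dots,Y_m\big]-e^{-x^2\hat V_k/2}\to0\quad\text{in probability}.\tag{B.5}$$

Step 4 now gives (i). If $\liminf V^*(P_k)>0$, then $\hat V_k$ is bounded away from zero in probability, and the same expansion applies after division by $\hat V_k^{1/2}$. This proves (ii). Its hypothesis holds for $\gamma(P)\ne0$ because $V^*(P_k)\ge\gamma_k^2$, by Theorems 4.1 and 4.3. □
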